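\documentclass[article]{revtex4}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\qi}{q_{\rm in}}
\newcommand{\qe}{q_{\rm env}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\rr}{\mathsf{r}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Individual Sensors and Inherited Memory in Varying Environments:\\ A Sharp Worst-Case Exponent and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A population whose members each read a noisy sensor can gain more from an environmental cue than it would from a single shared reading. We ask how much memory the individuals must inherit to realize this gain, in the model of Rivoire and Leibler with a finite ergodic Markov environment. With $m$ heritable states, the optimal long-term growth rate can be approached to within $O(1/\ln m)$, with a constant that depends only on the numbers of environmental states, signals and phenotypes. We show that no bound that is uniform in this sense holds with a higher power of $1/\ln m$. For each $\alpha>2$, we also construct one fixed environment where the loss lies between constant multiples of $(\ln m)^{-\alpha}$ and $(\ln m)^{-2}$. Finally, no algorithm can decide from the description of a model whether, with unrestricted memory, its individual sensors are worth as much as noiseless access to the cue, or whether some finite memory is optimal. All the examples have two phenotypes and positive multiplication rates, and each is solved exactly by a finite memory once the sensor noise is removed.
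\end{abstract}

\maketitle

\section{Introduction}

An organism learns about its surroundings from its sensors and from its ancestors. Both sources can be valued by the increase in long-term growth rate that they permit. This approach goes back to Kelly's study of gambling~\cite{Kelly} and its extension to investment~\cite{BarronCover}, where the value of a signal is equal to, or bounded by, a mutual information. In biology, it has been used to compare sensing with random switching~\cite{KussellLeibler}.\\

Rivoire and Leibler~\cite{RL} identified a feature of populations that investors lack: each individual has its own sensor, with its own noise. The value of such sensors can exceed the mutual information of one reading, although it cannot exceed the value of the cue being read. Their exact results cover several regimes, obtained by excluding inheritance, excluding individual noise, or letting only one type survive in each environment. Little memory is involved in these regimes. In a Markovian horse race, for example, it is enough to inherit the last winner. They give no solution when all three restrictions are lifted.\\

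Later work solved Gaussian versions of the model~\cite{Rivoire} and derived fluctuation relations for the gain due to individual sensing~\cite{KS}. Marzen and Crutchfield~\cite{MC} addressed memory directly. Assuming that all individuals make the same observations, they argued that the best memory is a minimal sufficient statistic for predicting the environment. For a single predictor of a hidden Markov chain, Sharan {\it et al.}~\cite{Sharan} showed that the last $O(1/\epsilon)$ observations suffice for an excess logarithmic loss $\epsilon$. Their matching bound concerns predictors restricted to such a window. These results leave room for the hope that a population needs to inherit little more than a posterior distribution on the environmental states.\\

We show that this hope fails. An individual must hedge against what the others do, which depends on what they may have seen, and so on. Chains of this kind drive Rubinstein's electronic mail game~\cite{Rubinstein}. Comparing the answers of separately informed agents is also the source of hardness in multi-player games~\cite{PetersonReif}, two-prover protocols with a finite verifier~\cite{FeigeShamir} and decentralized control~\cite{Bernstein}, and we borrow the idea from these works. The difficulty here is that no referee compares two individuals: each multiplies at a rate set by its own phenotype and the environment. The comparison has to come from the concavity of the logarithm, and the chains have to be short enough to leave a measurable loss.\\

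The model is defined in Sec.~\ref{sec:model}, and a general bound on the cost of limited memory is given in Sec.~\ref{sec:upper}. Sec.~\ref{sec:races} introduces the class of models from which our examples are drawn. We show in Sec.~\ref{sec:lower} that the exponent of the general bound is optimal, and in Sec.~\ref{sec:undec} that two questions of exact optimality are undecidable. Table~\ref{tab} collects the bounds. The proofs are in the appendices.

\section{Model}\label{sec:model}

The environment $x_t$ is a stationary, irreducible and aperiodic Markov chain on a finite set $\X$, with stationary law $p_s$ and entropy $H(X_t)$. It emits a cue $x'_t$, common to the population, through a channel $\qe(x'_t|x_t)$. Each individual independently receives a signal $y\in\Y$ through its sensor $\qi(y|x'_t)$. An individual that has inherited a state $\sigma\in\{1,\dots,m\}$ adopts a phenotype $\phi\in\F$ and transmits a state $\sigma'$ with probability $\pi(\phi,\sigma'|\sigma,y)$. It leaves on average $f(\phi;x_t)$ offspring. All alphabets are finite, $|\F|\geq2$, and in each environmental state some phenotype has a positive rate.\\

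{\bf Growth rate --} Given the environments and cues, the mean numbers of individuals obey
\begin{equation}
\N_t(\sigma')=\sum_{\sigma,y,\phi}f(\phi;x_t)\,\pi(\phi,\sigma'|\sigma,y)\,\qi(y|x'_t)\,\N_{t-1}(\sigma),
\end{equation}
with $\N_0$ uniform. Writing $|\N_t|$ for the total, we define
\begin{equation}
\Lambda(\pi)=\lim_{t\to\infty}\frac1t\E\ln|\N_t|,\qquad
\hat\Lambda_m=\sup_{\pi\text{ with }m\text{ states}}\Lambda(\pi),\qquad
\hat\Lambda_\infty=\sup_m\hat\Lambda_m .
\end{equation}
This is the model of Ref.~\cite{RL} with types $(\phi,\sigma)$. Conversely, a strategy of that model with $m$ types, each having the rates of one of the phenotypes, is an $m$-state strategy. Our lower bounds therefore apply to the number of types.\\

{\bf Two questions --} Let $\Delta_m=\hat\Lambda_\infty-\hat\Lambda_m$ be the cost of limited memory. We call a sensor {\it lossless} if $\hat\Lambda_\infty$ is the same as for the noiseless sensor $y=x'_t$. The population then recovers the entire value of the cue. We ask:\\

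\begin{tabular}{rl}
(Q1) & How fast does $\Delta_m$ decrease, and does it vanish for some $m$?\\
(Q2) & Which sensors are lossless?
\end{tabular}\\

For horse races without inheritance, the formula for the generalized entropy in Ref.~\cite{RL} reduces (Q2) to linear programming. Nothing is lost exactly when $\sum_y\pi(x|y)\qi(y|x')=\P(x|x')$ has a stochastic solution $\pi$.

\section{Fitness and finite memory}\label{sec:upper}

Individuals can periodically guess the state of the environment, act for $n$ generations as if the guess were right, and then forget everything. This gives a first answer to (Q1).

\begin{theorem}\label{th:upper}
In every model of Sec.~\ref{sec:model} and for every integer $n\geq1$,
\begin{equation}\label{eq:upper}
\Delta_m\leq \frac{H(X_t)}{n}\qquad\text{whenever}\qquad m\geq|\X|\,(|\Y||\F|)^n .
\end{equation}
\end{theorem}

Thus $\Delta_m=O(1/\ln m)$, uniformly in the transition probabilities, the channels and the rates. The proof, in appendix~\ref{app:upper}, is a block argument of a kind familiar in rate-distortion theory~\cite{WynerZiv}. The strategy looks wasteful, since it stores whole histories and so uses $e^{O(1/\epsilon)}$ states to reach a loss $\epsilon$. Our main purpose is to determine whether much less would do.

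\section{Races between two phenotypes}\label{sec:races}

In a {\it race model}, the phenotypes are $\phi=\pm1$. A cue is a pair of signals, and each individual perceives one of the two with equal probabilities. The cue is {\it plain} if the two signals coincide and {\it split} otherwise. The cues are produced by a finite Markov chain. A finite automaton reads them and assigns each generation to one of four kinds:\\

\begin{tabular}{lll}
neutral: & $f=1$; & \\
draw: & $f=1+e_t\phi/2$, & where $e_t=\pm1$ is a fresh fair coin, independent of all cues;\\
check: & $f=\frac23(1+e_t\phi/2)$, & where $e_t=\pm1$ is supplied by the automaton;\\
echo: & $f=\frac45(1+e_t\phi/2)$, & where $e_t=s_te_{t-1}$ and $s_t=\pm1$ is supplied by the automaton.
\end{tabular}\\

An echo may only occur immediately after a draw. The environmental state comprises the states of the chain and the automaton, the cue, the kind and $e_t$. All rates lie in $[1/3,3/2]$. A draw favors a population that is evenly divided between the phenotypes, a check favors a prescribed phenotype, and an echo favors lineages with $\phi_t=s_t\phi_{t-1}$.

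\begin{lemma}\label{lem:bench}
In a race model, $\Lambda(\pi)\leq0$ for every strategy, and this remains true if the sensor is replaced by any other. With the noiseless sensor, a finite memory achieves $\Lambda=0$.
\end{lemma}

The sensor of a race model is therefore lossless if and only if $\hat\Lambda_\infty=0$.\\

{\bf Quizzes --} A {\it quiz} is a race model whose cues form independent, identically distributed rounds. The last generation of a round is announced by a terminal signal and may be a draw or a check, depending on the cues of that round. All other generations are neutral. A round contains at most one split cue. Either all lineages read the same word of signals, called a {\it message}, or half of them read a message $u$ and half read a message $u'$.\\

Given a function $\beta$ from messages to $[-1,1]$, define the {\it defect} of a round by
\begin{equation}
D_\beta=|\beta(u)+\beta(u')|\ \text{ for a draw},\qquad D_\beta=1-e_t\beta(u)\ \text{ for a check},
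\end{equation}
and $D_\beta=0$ otherwise. In our quizzes, draws always have two messages and checks have one. A {\it solution} is a function $\Phi$ with values $\pm1$ whose defect always vanishes.

\begin{lemma}\label{lem:quiz}
Consider a quiz whose rounds have mean length $L$.

(i) If it has a solution, then $\hat\Lambda_\infty=0$. If a finite automaton computes a solution, then $\hat\Lambda_m=0$ for some $m$.

(ii) If $\Lambda(\pi)>-\epsilon$, there is a law $\mu$ on the heritable states such that $\E D_\beta^2\leq32L\epsilon$. Here $\beta(u)$ is the mean final phenotype of a lineage that starts from $\mu$ and reads $u$.
\end{lemma}

A check fixes the answer to one message, and a chain of draws then fixes the answers to others. These answers may involve data that the environment has itself forgotten. The memory needed to produce them is bounded below by a standard estimate for random access codes (see e.g.~\cite{Ambainis}).

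\begin{lemma}\label{lem:recall}
Let $a_1,\dots,a_K$ be independent fair signs, $\sigma$ any random variable with $m$ values, and $g$ a deterministic function with $|g|\leq1$. Then $\E\sum_ka_k\,g(\sigma,k)\leq\sqrt{2K\ln m}$.
\end{lemma}

The three lemmas are proved in appendix~\ref{app:lemmas}.

\section{Sensor noise and inherited memory}\label{sec:lower}

{\bf The worst-case exponent --} Our first construction shows that the exponent in Theorem~\ref{th:upper} is the right one.

\begin{theorem}\label{th:sharp}
For every integer $h\geq1$ there are constants $n_h$ and $c_h>0$ with the following property. For every $m\geq2$ there is a quiz with at most $n_h$ environmental states, $4h+4$ signals and a lossless sensor, for which
\begin{equation}
\Delta_m\geq c_h\,(\ln m)^{-1-6/h}.
\end{equation}
\end{theorem}

Consequently, no bound $\Delta_m\leq C(\ln m)^{-\gamma}$ with $\gamma>1$ is valid in general, however $C$ may depend on the sizes of the alphabets. In the construction (appendix~\ref{app:sharp}), a message lists a number of random signs of order $\ln m$ and then gives the address of one of them. The environment cannot look up this sign. It can only verify one step in the movement of a pointer. Arranging the signs in a tree with $h$ levels lets the pointer reach its destination in $O((\ln m)^{1/h})$ steps, which keeps the chains of draws short.\\

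{\bf A single environment --} In Theorem~\ref{th:sharp} the transition probabilities depend on $m$. One might suspect that the demand for memory comes from slow environmental time scales and disappears when the environment is held fixed. It persists.

\begin{theorem}\label{th:fixed}
For every $\alpha>2$ there are a race model with $28$ signals and a lossless sensor, and constants $C_\pm>0$, such that
\begin{equation}
C_-(\ln m)^{-\alpha}\leq\Delta_m\leq C_+(\ln m)^{-2}\qquad\text{for all }m\geq2 .
\end{equation}
\end{theorem}

Here the cues are even i.i.d. Short words of signals act as binary counters, and each counter points to a datum in the distant past (appendix~\ref{app:fixed}). No finite memory is optimal in this environment, and a small loss $\epsilon$ requires $\exp(\Omega(\epsilon^{-1/\alpha}))$ states.\\

{\bf Comparison with inference --} Rounding a posterior distribution on $\X$ to an accuracy polynomial in $\epsilon$ produces only polynomially many states. By Theorem~\ref{th:fixed}, such a memory cannot in general achieve a loss $\epsilon$. The same is true of any bounded statistic of fixed dimension. Yet by Lemma~\ref{lem:bench}, the same environment is solved exactly by a finite memory when the sensor is noiseless. Sensor noise leaves $\hat\Lambda_\infty$ unchanged in these examples, and its whole cost falls on heredity.

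\begin{table}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c}
Setting & Cost of limited memory $\Delta_m$ & Statement\\
\hline\hline
any model & $O(1/\ln m)$ & Theorem~\ref{th:upper}\\
quiz chosen for $m$, alphabets depending only on $h$ & $\Omega((\ln m)^{-1-6/h})$ & Theorem~\ref{th:sharp}\\
one race model for each $\alpha>2$ & $\Omega((\ln m)^{-\alpha})$ and $O((\ln m)^{-2})$ & Theorem~\ref{th:fixed}\\
race model with the sensor made noiseless & $0$ for large $m$ & Lemma~\ref{lem:bench}
\end{tabular}
\caption{Loss of growth rate due to having only $m$ heritable states.}\label{tab}
\end{table}

\section{Exact optimality and undecidability}\label{sec:undec}

The proof of Theorem~\ref{th:upper} determines $\hat\Lambda_\infty$ to any accuracy in terms of finite-dimensional optimization problems. The exact versions of (Q1) and (Q2) admit no effective answer.

\begin{theorem}\label{th:undec}
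Consider quizzes with rational transition probabilities, the alphabets being part of the input.

(i) It is undecidable whether the sensor is lossless.

(ii) Even when the sensor is promised to be lossless, it is undecidable whether $\Delta_m=0$ for some $m$. When such an $m$ exists, the smallest one is not bounded by any computable function of the input.
\end{theorem}

In particular, the linear criterion of Sec.~\ref{sec:model} has no algorithmic extension to the full model. Undecidability is also known for a single partially informed controller, where it derives from threshold problems for probabilistic automata~\cite{Madani}. The cause is different here, since the numerical values of the positive transition probabilities play no role. Chains of draws force the population to follow a whole computation, although each round involves at most one step of it (appendix~\ref{app:undec}).

\section{Generalizations and limitations}

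Let $\gamma^*$ be the supremum of the exponents $\gamma$ such that every model satisfies $\Delta_m=O((\ln m)^{-\gamma})$, with a constant that may now depend on the entire model. Our results give $1\leq\gamma^*\leq2$, and we have not determined $\gamma^*$. The exponent $1$ is shown to be sharp only for bounds that are uniform in the transition probabilities.\\

The environments were designed to be difficult. They limit what a general theorem can say, and we make no claim about natural habitats. We have also worked with mean numbers of individuals, unlimited growth and error-free inheritance. It would be interesting to know how much of the demand for memory remains when the population size is capped, or when individuals may exchange their readings.

\section{Conclusion}

Individual sensors can give a population the full value of a cue that each member perceives imperfectly. The inherited memory needed to come within $\epsilon$ of this value is $O(1/\epsilon)$ bits, and no smaller power of $1/\epsilon$ suffices uniformly over models of given size. Whether the full value can be reached at all is undecidable. The compact optimal strategies of the solvable regimes therefore do not extend to the general model.

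\appendix

\section{Proof of the upper bound}\label{app:upper}

A {\it plan} $\rho$ of length $n$ is a family of transition matrices $\rho(\phi_t|y_1,\dots,y_t,\phi_1,\dots,\phi_{t-1})$, $1\leq t\leq n$. A population following it grows by the factor
\[
Z(\rho)=\sum_{y_1,\dots,y_n}\ \sum_{\phi_1,\dots,\phi_n}\ \prod_{t=1}^n\qi(y_t|x'_t)\,\rho(\phi_t|\cdots)\,f(\phi_t;x_t).
\]
Let $\rho_x$ maximize $\E[\ln Z(\rho)|x_0=x]$. Call the maximum $G_n(x)$, and put $G_n=\sum_xp_s(x)G_n(x)$.

Condition on the past up to time $jn$. This fixes the composition of the population, and summing over the heritable states turns any strategy into a plan for the next $n$ generations. By the Markov property, the expected logarithmic growth over these generations is at most $G_n(x_{jn})$. Hence $\hat\Lambda_\infty\leq G_n/n$.

Conversely, let each individual in a designated initial state draw $x$ from $p_s$. Its descendants follow $\rho_x$ for $n$ generations and then return to the initial state. With $k=|\Y||\F|$, this requires $1+|\X|(k+\dots+k^{n-1})\leq|\X|k^n$ states. The growth factor over a block is at least $p_s(x_0)Z(\rho_{x_0})$, so that $\hat\Lambda_m\geq(G_n-H(X_t))/n$. This proves Eq.~\eqref{eq:upper}.

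\section{Properties of race models}\label{app:lemmas}

{\bf Proof of Lemma~\ref{lem:bench} --} A {\it neutral lineage} is a single line of descent that follows $\pi$ and is not subject to selection. It is independent of the coins. Given the cues and coins, the growth factor $Z$ over a time interval is the average, over a neutral lineage, of $F=\prod_tf(\phi_t;x_t)$.

Say that the lineage {\it fails} a check if $\phi_t\neq e_t$, and fails an echo if $\phi_t\neq s_t\phi_{t-1}$. On an interval that does not begin with an echo, a lineage with no failure has
\begin{equation}\label{eq:F}
F=\prod_{\text{draws }t}(1+\theta_te_t\phi_t),
\end{equation}
where $\theta_t=4/5$ if the draw is followed by an echo in the interval and $\theta_t=1/2$ otherwise. A failed check contributes a factor $1/3$. A failed echo and its draw together contribute $3/5$. Writing $\E_e$ for the average over the coins, we obtain
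\begin{equation}\label{eq:EF}
\E_eF=1\ \text{ if there is no failure},\qquad \E_eF\leq3/5\ \text{ otherwise}.
\end{equation}
Thus $\E Z\leq1$ for any sensor. An initial echo only adds a bounded factor, so Jensen's inequality gives $\Lambda\leq0$.

With the noiseless sensor, individuals can run the automaton, choose a fair sign at each draw and never fail. By Eq.~\eqref{eq:F}, those that start in the correct state of the automaton have $Z=1$.\\

{\bf Proof of Lemma~\ref{lem:quiz} --} A population that answers according to a solution has growth factor $1$ in every round. A finite memory can do so for all messages up to any given length. Longer rounds have vanishing probability and each costs at most $\ln3$. This proves (i).

For (ii), let a round start with composition $\mu$. Averaged over the coin, its logarithmic growth is $\frac12\ln(1-D_\beta^2/16)$ for a draw and $\ln(1-D_\beta/3)$ for a check. Since $0\leq D_\beta\leq2$, both are at most $-D_\beta^2/32$. The increments of $\ln|\N_t|$ are bounded, so by the law of large numbers the expected logarithmic growth over $j$ rounds is $jL\Lambda(\pi)+o(j)$. If $\E D_\beta^2>32L\epsilon$ held for every $\mu$, we would have $\Lambda(\pi)\leq-\epsilon$.\\

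{\bf Proof of Lemma~\ref{lem:recall} --} The sums $W_i=\sum_ka_kg(i,k)$ satisfy $\E e^{\theta W_i}\leq e^{K\theta^2/2}$. Hence $\E W_\sigma\leq\E\max_iW_i\leq(\ln m)/\theta+K\theta/2$ for all $\theta>0$. It remains to optimize over $\theta$.

\section{Proof of the worst-case lower bound}\label{app:sharp}

{\bf The tree --} Fix an integer $R\geq4$. An {\it address} is a word in the letters $\dd$ (down) and $\rr$ (right), and its {\it level} is its number of letters $\dd$. A random set $T$ of addresses is grown from the empty word $\varnothing$. If $v\in T$, then $v\dd\in T$ exactly when $v$ has level less than $h-1$, and $v\rr\in T$ with probability $1-1/R$, independently for each $v$. Level $i$ contains $R^{i+1}$ nodes on average, so $\E|T|\leq2R^h$. Each node $v\in T$ carries an independent fair sign $a_v$. We set $a_v=1$ for $v\notin T$.

For $v\in T$, an integer $b\geq0$ and an address $w$, the message $[v,b,w]$ consists of three parts.
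\begin{enumerate}
\item The nodes of $T$ are listed in lexicographic order, with $\dd<\rr$. Each node is one signal, giving its level, its sign and whether it is marked. The marked nodes are the nonempty prefixes of $v$.
\item There follow $b$ blanks.
\item The letters of $w$ and a terminal signal end the message.
\end{enumerate}
This uses $4h+4$ signals.\\

{\bf The rounds --} Generate $T$ and its signs. Independently, generate two addresses $v,w$ letter by letter, each time stopping with probability $1/R$, writing $\dd$ with probability $1/R$ and writing $\rr$ otherwise. Choose $b$ with probability $R^{-1}(1-1/R)^b$. Emit $[v,b,w]$, where only the prefixes that belong to $T$ are marked if $v\notin T$. Apply one of three equally likely options:
\begin{enumerate}
\item If $\varnothing\neq v\in T$, split the cue of the node $v$ into its marked and unmarked forms.
\item If $w\neq\varnothing$, split the cue of the first letter of $w$ into that letter and a blank.
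\item Split no cue.
\end{enumerate}
Below, $z$ denotes a letter and congruences are modulo $2$. The round ends in a draw if its two messages have one of the forms
\begin{equation}\label{eq:draws}
[v,b,zw],\ [vz,b,zw]\ \text{ with }|v|\equiv b,\qquad\text{or}\qquad [v,b,zw],\ [v,b+1,w]\ \text{ with }|v|\not\equiv b .
\end{equation}
It ends in a check with $e_t=a_v$ if its only message is $[v,b,\varnothing]$ with $|v|\equiv b$. The mean length of a round is $L\leq4R^h$.

The number of environmental states depends only on $h$. Indeed, the levels in the list form a Markov chain. Level $i<h-1$ is followed by level $i+1$. Level $h-1$ is followed by level $h-1-j$ with probability $R^{-j}(1-1/R)$ for $0\leq j<h$, and otherwise the list ends. If they exist, the node $v\dd$ comes immediately after $v$, and the node $v\rr$ is the next one whose level does not exceed that of $v$. To place the marks, it is therefore enough to remember the level of the last mark and to draw the letters of $v$ one step ahead. To recognize draws and checks, one needs only this level and a bounded number of further bits. The resulting chain is irreducible because it restarts at every round, and aperiodic because $b$ is arbitrary.\\

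{\bf A solution --} Let $w^-$ be $w$ without its first letter, with $\varnothing^-=\varnothing$. Put $\Phi[v,b,w]=a_{vw}$ if $|v|\equiv b$, and $\Phi[v,b,w]=-a_{vw^-}$ otherwise. This function takes opposite values on each pair in Eq.~\eqref{eq:draws} and passes the checks. By Lemma~\ref{lem:quiz}, $\hat\Lambda_\infty=0$.\\

{\bf The lower bound --} Let $\pi$ have $m$ states and $\Lambda(\pi)>-\epsilon$, and take $\beta$ from Lemma~\ref{lem:quiz}. Let $\U$ be the set of the $R^h$ addresses $\rr^{k_1}\dd\,\rr^{k_2}\cdots\dd\,\rr^{k_h}$ with $0\leq k_i<R$. Each belongs to $T$ with probability at least $(1-1/R)^{hR}\geq4^{-h}$.

For $u\in\U\cap T$, write $u_{\leq i}$ for its first $i$ letters and $u_{>i}$ for the others. The draws
\[
[u_{\leq i},i,u_{>i}]\ \longleftrightarrow\ [u_{\leq i+1},i,u_{>i}]\ \longleftrightarrow\ [u_{\leq i+1},i+1,u_{>i+1}],\qquad 0\leq i<|u|,
\]
form a chain of even length from $[\varnothing,0,u]$ to the message $[u,|u|,\varnothing]$, which is checked against $a_u$. By the triangle inequality, $1-a_u\beta[\varnothing,0,u]$ is at most the sum of the defects of these $2|u|+1$ rounds.

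In each of these rounds, the two generated addresses together contain at most $h$ letters $\dd$ and at most $hR$ letters $\rr$, and $b\leq hR$. Given $T$ and its signs, the round thus has probability at least
\[
\tfrac13R^{-h-3}(1-2/R)^{hR}(1-1/R)^{hR}\geq\tfrac13\,64^{-h}R^{-h-3}.
\]
Each round determines $u$, so none is counted twice. Since $\E D_\beta\leq\sqrt{32L\epsilon}$,
\begin{equation}\label{eq:tree}
\E\sum_{u\in\U\cap T}\big(1-a_u\beta[\varnothing,0,u]\big)\leq3\cdot64^hR^{h+3}\sqrt{128R^h\epsilon}.
\end{equation}

All the messages $[\varnothing,0,u]$ begin with the same unmarked list. Let $\sigma$ be the state of a lineage after reading this list, and $g(\sigma,u)$ its mean answer after it also reads $u$ and the terminal signal. Lemma~\ref{lem:recall}, applied for each $T$, shows that the left side of Eq.~\eqref{eq:tree} is at least $(R/4)^h-\sqrt{2R^h\ln m}$. For $R=\lceil16(8\ln m)^{1/h}\rceil$, this is at least $\frac12(R/4)^h$. Hence $\epsilon$ is at least $R^{-h-6}$ times a positive constant depending only on $h$. This proves Theorem~\ref{th:sharp}.

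\section{Proof of the bounds for a fixed environment}\label{app:fixed}

\subsection{Definition of the environment}

{\bf Counters --} A {\it counter} of size $\ell\geq1$ is a word made of $\ell$ binary digits and one star. The map $S$ moves the first letter of a counter to the end, complementing it if it is a digit and no $1$ stands to the right of the star. Suppose that $w$ is a star followed by the binary expansion of $j$, least significant digit first. Then $S^{\ell+1}w$ has the same form with $j+1$ modulo $2^\ell$. The words
\[
w_k=S^k(*\,0^\ell),\qquad 0\leq k<K=(\ell+1)2^\ell,
\]
therefore run once through all counters of size $\ell$. We call $k$ the {\it index} of $w_k$.\\

{\bf Cues --} A signal is a triple $(c,s,a)$, made of a {\it letter} $c\in\{0,1,*,\langle_0,\langle_1,\rangle_0,\rangle_1\}$, a {\it sign} $s=\pm1$ and a {\it datum} $a=\pm1$. Fix $\lambda\in(0,1)$. Under the law $\nu$, the three components are independent and $s,a$ are fair. Each digit has probability $(1-\lambda)/2$, and each other letter has probability $\lambda/5$.

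The cues are i.i.d. The first signal of a cue has law $\nu$. The second is a copy of it, except that with probability $\lambda$ its letter and sign are drawn afresh. The datum $a_t$ is thus common to all individuals, and the signals of a neutral lineage are i.i.d. with law $\nu$.

Let $\kappa$ be the probability that a cue is plain and has a given digit as its letter. Then $(1-\lambda)^2/2\leq\kappa<1/2$. We choose $\lambda$ so small that $\kappa^2\geq2^{-\alpha}$.\\

{\bf Queries --} A {\it query} is a word of signals whose letters spell
\[
c\,\langle_i\,w\,\rangle_i\quad\text{(short query)}\qquad\text{or}\qquad c\,\langle_i\,w\,d\,\rangle_{1-i}\quad\text{(long query)}.
\]
Here $c$ is any letter, $i\in\{0,1\}$, $w$ is a counter of any size, and $d\in\{0,1,*,\rangle_i\}$. A history ends with at most one query, as one sees by locating its last opening bracket and comparing subscripts. The {\it target} of the query is the time of its bracket $\langle_i$ minus the index of $w$. Its {\it answer} $\Phi$ is the product of all its signs and of the datum at the target.\\

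{\bf Draws, checks and echoes --} A draw occurs when the most recent cues form a word with exactly one split cue, whose two versions have one of the forms below and end in queries with opposite products of signs. The split position is underlined.\\

\begin{tabular}{rlll}
(a) & $\underline{c}\,\langle_i\,w\,\rangle_i$ & and $\ \underline{c'}\,\langle_i\,w\,\rangle_i$, & where $c=c'$ is allowed;\\
(b) & $c\,\langle_i\,w\,\underline{\rangle_i}\,\rangle_{1-i}$ & and $\ c\,\langle_i\,w\,\underline{d}\,\rangle_{1-i}$, & where $d\in\{0,1,*\}$;\\
(c) & $c\,\langle_i\,\underline{z}\,(Sw)\,\rangle_{1-i}$ & and $\ c\,\langle_i\,\underline{\langle_{1-i}}\,(Sw)\,\rangle_{1-i}$, & where $z$ is the first letter of $w$ and $Sw$ has nonzero index.
\end{tabular}\\

An echo occurs when a draw (a) is followed by a plain cue with letter $\rangle_{1-i}$, and $s_t$ is the sign of that cue. A check occurs when the most recent cues are plain and form a short query whose counter has index $0$. Its $e_t$ is the answer $\Phi$, which involves only the signals of the query.

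In each draw the two versions have the same target, and hence opposite answers. This is clear for (a) and (b). In (c), the first version is a long query with counter $w$. The second ends in a short query whose bracket comes one generation later and whose index is larger by one.

Each pattern begins one cue before the last plain opening bracket. The patterns are distinguished by the position of the split and by their endings, so they are mutually exclusive. A finite automaton recognizes them, since the last letter of $Sw$ depends only on $z$ and on whether a $1$ follows the star in $w$. A fixed plain cue followed by a fixed plain opening bracket resets this automaton. The environment therefore has a single closed class of states, which is aperiodic, and we restrict it to that class.

Selection acts only at plain closing brackets. None occurs from the split cue of a draw until the draw itself. At a draw, exactly half of the population has therefore read each version. For the same reason, two draws are never consecutive.

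\subsection{Upper bound on the loss}

Let individuals store their last $2M$ signals and their last phenotype, which takes $2\cdot28^{2M}$ states. If the last two letters are $\rangle_i\,\rangle_{1-i}$, they play $s_t\phi_{t-1}$, where $s_t$ is the last sign. Otherwise, if the signals end with a query of length at most $M$ and index $k\leq M$, they play a random sign of mean $(1-k/M)\Phi$. In all other cases they play a fair sign.

Consider patterns of length at most $M$. No check or echo is failed. In draws (a) and (b), the mean phenotypes of the two halves cancel. By Eq.~\eqref{eq:F} the growth factor is then $1$, including any echo. In draws (c), the mean phenotype is at most $1/(2M)$ in absolute value, and the expected logarithmic growth is at least $-1/M^2$. Longer patterns have a probability exponentially small in $M$ and a bounded cost. Hence $\Lambda\geq-O(M^{-2})$. Together with Lemma~\ref{lem:bench}, this gives $\hat\Lambda_\infty=0$ and $\Delta_m\leq C_+(\ln m)^{-2}$.

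\subsection{Lower bound on the loss}

Fix $\ell\geq2$, and let $K=(\ell+1)2^\ell$ and $n=4K$. Suppose that $\pi$ has $m$ states and $\Lambda(\pi)>-\epsilon$.\\

{\bf Removing selection --} Divide time into blocks that end at the multiples of $n$, postponing the end by one generation when it falls on a draw. No block then begins with an echo. For some block and some past, the growth factor $Z$ over the block satisfies $\E\ln Z\geq-n\epsilon$ conditionally on that past. We fix this past and number the generations of the block from $1$. There are between $n-1$ and $n+1$ of them, with at most $n$ draws. From now on, $\phi_t$ and $\sigma_t$ refer to a neutral lineage started from the composition of the population at the beginning of the block.

Let $U$ be the probability that this lineage fails at least once in the block, and let $\psi(z)=z-1-\ln z\geq0$. Eq.~\eqref{eq:EF} gives $\E Z\leq1-2U/5$, so that
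\begin{equation}\label{eq:psi}
\E\psi(Z)+\tfrac25U\leq n\epsilon .
\end{equation}
In particular, the expected number of failures is at most $(n+1)U\leq5n^2\epsilon$.

Next, let $\chi_t\in[-1,1]$ be any functions of the cues, and put $G=\sum_{\rm draws}\chi_te_t/\theta_t$. Then $\E G=0$, $\E G^2\leq4n$ and $|G|\leq2n$. For a lineage without failure, Eq.~\eqref{eq:F} gives $\E_e[FG]=\sum_{\rm draws}\chi_t\phi_t$. For any other lineage, these two quantities differ by at most $3n$. Moreover, $\psi(z)\geq(\sqrt z-1)^2$ implies $|z-1|\leq2\sqrt{\psi(z)}+\psi(z)$. Using Eq.~\eqref{eq:psi} and the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:balance}
\E\sum_{\rm draws}\chi_t\phi_t\ \leq\ \E[(Z-1)G]+3nU\ \leq\ 4n\sqrt\epsilon+10n^2\epsilon .
\end{equation}

{\bf Comparing neighboring queries --} Let $v$ be a word of letters that ends with a query. Place it at definite times, ending at $t$, such that these times and the target lie in $\{1,\dots,n-1\}$. Its {\it score} is
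\[
Q(v)=\E[\,\phi_t\Phi\mid\text{the letters read at these times spell }v\,]\leq1 .
\]
We use three comparisons. Each is attached to an event $A$ determined by the cues.
\begin{enumerate}
\item Let $v\neq v'$ be the letters of the two versions of a draw, and let $A$ be the occurrence of this draw. Given $A$ and that the lineage reads $v$, its signs are independent and fair, so its signals have the law used to define $Q(v)$. The same holds for $v'$. If $\chi$ is the answer to the version $v$, then $Q(v)-Q(v')=2\E[\chi\phi_t|A]$.
\item Let $v=c\,\langle_i\,w\,\rangle_i$. Let $A$ be the event that a draw (a) with letters $v$ in both versions is followed by an echo. Given $A$, the signals have the law used to define $Q(v\,\rangle_{1-i})$. The last signal is independent of the earlier history, and it multiplies the answer by its sign. Hence $|Q(v)-Q(v\,\rangle_{1-i})|\leq2\P(\text{this echo is failed}\,|A)$.
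\item Let $v=c\,\langle_0\,w_0\,\rangle_0$, and let $A$ be the corresponding check. Then $1-Q(v)=2\P(\text{this check is failed}\,|A)$.
\end{enumerate}
Call the absolute value of the left side the {\it gap} of $A$. Distinct events ending at the same time are disjoint. In Eq.~\eqref{eq:balance} we may therefore take $\chi_t=\pm\chi$ on each event of the first kind, with the favorable sign. Adding the bound on the number of failures yields
\begin{equation}\label{eq:gaps}
\sum_A\P(A)\,{\rm gap}(A)\leq8n\sqrt\epsilon+30n^2\epsilon .
\end{equation}
For counters of size $\ell$, each event prescribes $\ell$ plain digits and constrains a bounded number of other cues. Thus $\P(A)\geq\kappa^\ell/C$, where $C$ depends only on $\lambda$.\\

{\bf The chain --} For $2\leq j\leq2K$ and $0\leq k<K$, put $i=k\bmod2$ and
\[
Q_{j,k}=\sum_c\nu(c)\,Q(c\,\langle_i\,w_k\,\rangle_i),
\]
with the bracket $\langle_i$ at time $j+k$. The target is then $j$. Comparison 3 bounds $1-Q_{j,0}$. For $k<K-1$, let $d$ be the last letter of $w_{k+1}$. An echo, a draw (b) and a draw (c) relate in turn
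\[
c\,\langle_i\,w_k\,\rangle_i\ \to\ c\,\langle_i\,w_k\,\rangle_i\,\rangle_{1-i}\ \to\ c\,\langle_i\,w_k\,d\,\rangle_{1-i}\ \to\ c\,\langle_i\,\langle_{1-i}\,w_{k+1}\,\rangle_{1-i}.
\]
Averaging the last score over $c$ with weights $\nu(c)$ removes the conditioning on the first letter and gives $Q(\langle_i\,\langle_{1-i}\,w_{k+1}\,\rangle_{1-i})$. Draws (a) replace the initial $\langle_i$ of this short query by any other letter, and averaging over that letter gives $Q_{j,k+1}$. Hence $|Q_{j,k}-Q_{j,k+1}|$ is at most the sum of the gaps involved.

All these words lie between times $1$ and $3K+\ell+1\leq n-1$. No event is used twice, because its form determines $k$ and its position then determines $j$. By Eq.~\eqref{eq:gaps}, for every $k$,
\begin{equation}\label{eq:chain}
\sum_{j=2}^{2K}(1-Q_{j,k})\leq C\kappa^{-\ell}\,(8n\sqrt\epsilon+30n^2\epsilon).
\end{equation}
Take $\epsilon=\xi^2\kappa^{2\ell}$. Since $\kappa<1/2$, the product $n\kappa^\ell$ is bounded in $\ell$. For a sufficiently small $\xi>0$, depending only on $\lambda$, the right side of Eq.~\eqref{eq:chain} is therefore at most $K/4$.\\

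{\bf Counting states --} Sum Eq.~\eqref{eq:chain} over $k$ and keep the terms with $K<j+k\leq2K$. All terms are nonnegative, so some $t_0\in\{K+1,\dots,2K\}$ satisfies $\sum_k(1-Q_{t_0-k,k})\leq K/4$.

The corresponding queries all start at time $t_0-1$. For $k\geq2$, their targets precede that time. The signals are i.i.d., so $Q_{t_0-k,k}=\E[a_{t_0-k}\,g(\sigma_{t_0-2},k)]$ for a function $g$ with $|g|\leq1$. Lemma~\ref{lem:recall} gives
\[
K/2\leq3K/4-2\leq\sqrt{2K\ln m},
\]
that is, $\ln m\geq K/8$.

Given $m\geq2$, choose the smallest $\ell$ with $2^\ell>8\ln m$. Then $\ln m<K/8$, so no $m$-state strategy has $\Lambda>-\xi^2\kappa^{2\ell}$. It follows that $\Delta_m\geq\xi^22^{-\alpha\ell}\geq\xi^2(16\ln m)^{-\alpha}$. This proves Theorem~\ref{th:fixed}.

\section{Proof of undecidability}\label{app:undec}

{\bf From graphs to quizzes --} Consider an undirected graph whose vertices are the words over a finite alphabet. Suppose that a finite automaton recognizes its edges by reading two words in parallel, padded on the right with blanks. Let $V_+$ and $V_-$ be disjoint regular sets of words.

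A message now has two tracks. Each nonterminal signal gives a letter or a blank on each track, together with a sign. The terminal signal gives a sign and selects one track as {\it active}. The {\it content} of a message is its active track with the blanks deleted. We write ${\rm sg}(u)$ for the product of the signs in a message $u$.

The rounds are generated by a finite chain with rational transition probabilities, chosen so that every single message, and every pair of messages differing in one signal, has positive probability. A single message $u$ with content in $V_\pm$ gives a check with $e_t=\pm{\rm sg}(u)$. A pair gives a draw if the two differing signals have opposite signs and one of the following holds:
\begin{enumerate}
\item These signals are nonterminal, and they agree on the active track.
\item These signals are terminal and select different tracks, and the tracks are adjacent words padded on the right.
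\end{enumerate}

Suppose that no path joins $V_+$ to $V_-$. Put $\Phi(u)={\rm sg}(u)$ if the content of $u$ is connected to $V_+$, and $\Phi(u)=-{\rm sg}(u)$ otherwise. This is a solution, so the sensor is lossless. If only finitely many words are connected to $V_+$, a finite automaton computes $\Phi$, and $\Delta_m=0$ for some $m$.

Conversely, suppose that $\hat\Lambda_\infty=0$. Apply Lemma~\ref{lem:quiz} with $\epsilon\to0$ and pass to a pointwise convergent subsequence. This gives a function $\beta$ with zero defect in every round. The product ${\rm sg}\cdot\beta$ is then equal on the two messages of each draw. By successive draws, we can rewrite the inactive track, one letter at a time, into a neighbor of the active one, and then exchange their roles. Following a path in this way shows that
\begin{equation}\label{eq:forced}
\beta(u)=\pm{\rm sg}(u)
\end{equation}
whenever the active track of $u$ is a word connected to $V_\pm$, followed by enough blanks to accommodate every word on the path. No word can therefore be connected to both sets. The sensor is thus lossless if and only if no path joins $V_+$ to $V_-$.

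Suppose finally that $\hat\Lambda_m=0$. The pairs $(\pi,\mu)$ with $m$ states form a compact set, so the function $\beta$ in Eq.~\eqref{eq:forced} can be taken to come from one such pair. Whether $\beta(u)=1$ depends only on the terminal signal and on the set of states that have positive probability just before it. That set is updated by a deterministic automaton with $2^m$ states.\\

{\bf Proof of (i) --} Take a deterministic Turing machine whose initial configuration $z_0$ is not halting. Join each configuration to its successor. With the usual encoding, this relation is recognized by a finite automaton~\cite{KN}. Let $V_+=\{z_0\}$, and let $V_-$ be the set of halting configurations. By determinism, the property of eventually halting is constant along edges. The sensor is therefore lossless exactly when the machine never halts.\\

{\bf Proof of (ii) --} Introduce two new letters $\mathsf a,\mathsf b$. Join $z\,\mathsf a^i\mathsf b^j$ to $z'\mathsf a^{i+1}\mathsf b^{j+1}$ whenever $z'$ is the successor of $z$. The shifts involved are bounded, so a finite automaton again recognizes the edges. Let $V_+=\{z_0\}$ and $V_-=\{z_0\mathsf b^j:j\geq1\}$. Since $j-i$ is constant along edges, the sensor is always lossless.

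Write $z_n$ for the configuration after $n$ steps. If the machine halts at step $n$, every word connected to $z_0$ reaches $z_n\mathsf a^n\mathsf b^n$ in at most $n$ forward steps. There are finitely many such words, so $\Delta_m=0$ for some $m$.

Now suppose that $\Delta_m=0$ and that the machine runs for at least $n=2^m$ steps. The word $z_n\mathsf a^n\mathsf b^j$ is connected to $V_+$ for $j=n$ and to $V_-$ for $j>n$. Write it on the first track, with the second track blank and all signs positive. For some $j>n$, the automaton with $2^m$ states is in the same state after $z_n\mathsf a^n\mathsf b^j$ as after $z_n\mathsf a^n\mathsf b^n$. Append to both words the same large number of blanks and the same positive terminal signal selecting the first track. The automaton cannot distinguish the two messages, which contradicts Eq.~\eqref{eq:forced}.

Hence $\Delta_m=0$ implies that the machine halts in fewer than $2^m$ steps. Some finite memory is thus optimal exactly when the machine halts. A computable bound on the smallest such memory would bound the running time and so decide the halting problem. This proves Theorem~\ref{th:undec}.

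\end{document}
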